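# One Write per Update: Asynchronous Primal–Dual Coordinate Updates without Atomic Operations for Strongly Convex Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast implementations of coordinate descent (CD) for $\sum_i f_i(z_i)+\sum_k d_k((Qz)_k)$ keep the auxiliary vector $Qz$ up to date. This takes one write for every nonzero of the selected column. In parallel, these writes are either performed atomically or partly lost, and lost writes change the solution. We show that this maintenance can be dropped when the $f_i$ are strongly convex, possibly non-smooth, and the $d_k$ are smooth and convex. We analyze a primal–dual method in which an update reads one row or one column of $Q$ and overwrites a single word. Its running time bound is the sum of the standard bounds for primal and dual CD with auxiliary variables. With plain reads and writes in sequentially consistent memory, it converges linearly to the exact solution with high probability and loses only a logarithmic factor. This holds against a scheduler that sees all past random choices, provided the delay is below an explicit spectral threshold. No sparsity or conflict rate is assumed. Finally, for dense $m\times n$ data of any shape, a serial variant matches the running time of accelerated CD with a factor $\min(m,n)$ fewer writes, both up to logarithms.

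## 1 Introduction

Stochastic coordinate descent owes its speed on linear models to a cached vector: the residual in regression, or the weight vector in a dual SVM. For a dense $m\times n$ data matrix, the cache reduces the cost of a partial derivative from $mn$ operations to $m$. Following Yu, Hsieh and Dhillon [20], we call this implementation AUX-CD, and its asynchronous parallel version AUX-PCD.

The cache has a price. An update of vanilla CD writes one word, whereas an update of AUX-CD writes $m$ words that all threads share. The analysis in [20] treats the two usual responses. With *atomic* additions, AUX-PCD converges to the optimum but executes an atomic instruction for every nonzero it touches. With *wild* additions, threads overwrite each other and the limit solves a perturbed problem. The perturbation is bounded in [20] when writes are lost at random with a small probability. On dense data, however, any two concurrent updates write to the same words.

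This leaves a basic question. Can a method write as little as vanilla CD and still run as fast as AUX-CD?

We answer it by treating the auxiliary variables as additional coordinates. They are sampled like the other coordinates and moved toward their correct values. An auxiliary variable can then be a whole epoch out of date, and a perturbation argument would require a step size that shrinks with the spectral norm of $Q$. However, when both groups of variables move at the same average rate, the first-order effects of this staleness cancel in the duality gap.

Our contributions, for strongly convex $f_i$ and smooth convex $d_k$, are as follows.

- **One write per update.** The running time bound of the method is the sum of those of primal and dual AUX-CD (Theorem 1). On dense square problems, it matches AUX-CD up to a constant with a factor of order $n$ fewer writes.
- **Exact convergence without atomic operations.** The bound survives, up to a logarithm, when threads use plain reads and writes under an adaptive adversarial scheduler with bounded delay (Theorem 2). For nonnegative data whose normalized rows and columns have norms of order one, the admissible delay is within a logarithm of the limit for synchronous Shotgun. With occasional synchronization, quadratic growth can replace strong convexity (Corollary 1).
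- **Dense data of any shape.** A serial variant attains the running time of accelerated AUX-CD with a factor $\min(m,n)$ fewer writes, up to logarithms (Theorem 3).

## 2 Related Work

**Parallel CD without auxiliary variables.** Shotgun [2] updates order $n/\rho$ coordinates synchronously, where $\rho$ is the squared spectral norm of the column-normalized data. Liu and Wright [12] analyze asynchronous proximal CD. Mania et al. [13] point out that the order in which updates finish can depend on the sampled indices, and they number updates by starting time, as we do. Cheung, Cole and Tao [4] remove the independence assumptions and allow delays of order $\sqrt n\,L_{\max}/L_{\overline{\rm res}}$, with a lock on the updated coordinate. These analyses of CD do not account for auxiliary variables.

**Parallel CD with auxiliary variables.** PASSCoDe [9] and its generalization [20] prove linear convergence with atomic additions, for delays of order $n^{1/4}$ when the problem constants are fixed. They also give backward error results for wild additions. Tran et al. [17] periodically restore consistency between the primal and dual vectors. For stochastic gradient methods, Zhao, Zhang and Li [21] analyze overwriting under probabilistic assumptions on which writes survive. In our model, overwrites result from an adversarial interleaving.

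**Primal–dual methods.** The closest algorithm is Quartz [15], from which we take the convex-combination update and the use of the duality gap as a potential. Quartz samples one side, updates the entire other side, and maintains an auxiliary vector. We sample both sides. The cancellation we use also underlies the convergence of continuous best-response dynamics in zero-sum games [8].

DSPDC [19] and DSCOVR [18] also sample both sides. With one coordinate per side, the iteration bound of DSPDC contains a term of order $mn\max_{k,i}|Q_{ki}|$ in our normalization. For a square matrix with entries of order $n^{-1/2}$, this is $n^{3/2}$, against order $n$ in Theorem 1. DSCOVR updates blocks and relies on variance reduction.

**Reducing writes.** Write-avoiding algorithms have been studied in numerical linear algebra [3]. In optimization, the usual way to write less is to use mini-batches, for example in Katyusha [1]. The resulting bounds still involve order $\|Q\|$ rewrites of the whole iterate. Our write counts involve only the row and column norms.

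## 3 Asynchronous Coordinate Updates with One Write

### 3.1 A Family of Functions

We consider the family of [20],
$$F(z)=f(z)+D(Qz),\qquad f(z)=\sum_{i=1}^n f_i(z_i),\qquad D(r)=\sum_{k=1}^m d_k(r_k).\tag{1}$$
The matrix $Q\in\mathbb R^{m\times n}$ has nonzero columns $q_i$ and nonzero rows $\bar q_k^\top$. Unless stated otherwise, we assume the following.

- Each $f_i$ is proper, closed and $\mu$-strongly convex. It may be non-smooth and may encode an interval constraint.
- Each $d_k$ is convex and has an $L$-Lipschitz derivative.

Examples include elastic-net least squares, elastic-net logistic regression, and the dual of $\ell_2$-regularized risk minimization with a smooth loss. Rescaling $z$ and $r$ replaces $Q$ by $\sqrt{L/\mu}\,Q$ and gives $\mu=L=1$. **We use this normalization throughout**, so the norms of $Q$ carry the condition number.

**The primal–dual form.** Let $N=n+m$ and $x=(z,u)\in\mathbb R^N$. With $*$ denoting convex conjugation, define
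$$\varphi(x)=\sum_{j=1}^N\varphi_j(x_j)=f(z)+D^*(u),\qquad M=\begin{pmatrix}0&Q^\top\\-Q&0\end{pmatrix}.$$
Every $\varphi_j$ is 1-strongly convex, and $M^\top=-M$. The duality gap is
$$G(x)=\varphi(x)+\varphi^*(-Mx)=F(z)+f^*(-Q^\top u)+D^*(u)\ \ge\ F(z)-F^*,$$
where $F^*=F(z^*)$ is the minimum. The gap vanishes at $x^*=(z^*,\nabla D(Qz^*))$.

The function
$$b_j(h)=\arg\min_s\{\varphi_j(s)+hs\}=(\varphi_j^*)'(-h)$$
is 1-Lipschitz, and we assume that it can be evaluated in constant time. Arithmetic is exact. A *write* is a store to memory outside a constant number of registers per thread.

### 3.2 Algorithms

Let $\mathbf 1_j$ be the $j$-th unit vector. Choose weights $\kappa_j\ge1+\|M\mathbf 1_j\|^2$ and a parameter $\gamma\in(0,1]$, and put
$$\Lambda=\sum_j\kappa_j,\qquad p_j=\kappa_j/\Lambda,\qquad \eta_j=\gamma/\kappa_j.$$
Equal weights give uniform sampling. The minimal weights give $\Lambda=m+n+2\|Q\|_F^2$.

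> **Algorithm 1: Parallel coordinate updates with one write**
>
> **Input:** any shared $x^0\in\operatorname{dom}\varphi$.
>
> Each thread repeats the following update.
>
> 1. Draw $j$ with probability $p_j$, independently of the past.
> 2. Read $x_j$ and every $x_i$ with $M_{ji}\ne0$, one word at a time. From the values $\hat x_i$ obtained, accumulate $\hat h=\sum_iM_{ji}\hat x_i$.
> 3. Write $x_j\leftarrow(1-\eta_j)\hat x_j+\eta_j\,b_j(\hat h)$.

In the original variables, the two kinds of update are
$$z_i\leftarrow(1-\eta)z_i+\eta\,(f_i^*)'(-q_i^\top u),\qquad u_k\leftarrow(1-\eta)u_k+\eta\,d_k'(\bar q_k^\top z).$$
Thus $u$ takes the place of the maintained vector $\nabla D(Qz)$. No relation between $u$ and $z$ has to hold during the run, so an overwrite cannot change the problem being solved.

**Cost.** With importance sampling, primal and dual AUX-CD reduce the expected error by a constant factor in times of order
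$$C_P=\sum_i\|q_i\|_0(1+\|q_i\|^2)\quad\text{and}\quad C_D=\sum_k\|\bar q_k\|_0(1+\|\bar q_k\|^2),$$
respectively [5, 15]. Their write counts have the same orders. With the minimal weights, $\Lambda$ updates of Algorithm 1 take expected time $O(C_P+C_D)$ and perform $\Lambda$ writes.

## 4 Theoretical Analysis

Let $|Q|$ be the matrix of absolute values, and let $\|\cdot\|$ denote the Euclidean or spectral norm. We write
$$\sigma=1+\|Q\|,\qquad \bar\sigma=1+\|\,|Q|\,\|\ge\sigma,\qquad \kappa_{\max}=\max_j\kappa_j.$$

### 4.1 Serial Updates and Randomly Lost Writes

**Theorem 1.** *Run Algorithm 1 on one thread, and suppose that each write is lost independently with probability $\theta\in[0,1)$. After $T$ updates,*
$$\mathbb E\,G(x^T)\le\Big(1-\frac{(1-\theta)\gamma}{\Lambda}\Big)^TG(x^0).$$

The proof is in Appendix A. With $\gamma=1$, $\theta=0$ and the minimal weights, the expected gap falls by a factor $\varepsilon$ in expected time $O((C_P+C_D)\log\frac1\varepsilon)$, using $O((m+n+\|Q\|_F^2)\log\frac1\varepsilon)$ writes. Random losses, which perturb the limit of wild AUX-PCD, cost only the factor $1/(1-\theta)$ in this bound.

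### 4.2 Plain Reads and Writes under an Adaptive Scheduler

An execution is an interleaving of index draws, single-word reads and single-word writes. A read returns the last value written to that word. The scheduler chooses which thread moves next. It knows the problem and the entire past, including the indices of unfinished updates, but it does not know future draws.

We number the updates in the order of their draws. The only restriction on the scheduler is **bounded delay**: update $t$ writes before update $t+\tau$ draws its index. The case $\tau=1$ is serial execution.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $T\ge\Lambda$ and $\delta\in(0,1)$, and put $\ell=\lceil\ln(2\Lambda^3T/\delta)\rceil$. Run $T$ updates of Algorithm 1 with $\gamma=c/\ell$, and assume*
$$\tau\le\min\Big\{\frac{\Lambda}{\sigma\bar\sigma},\ \frac{c\,\Lambda}{\ell\,\sigma\,\kappa_{\max}}\Big\}.\tag{2}$$
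*There is an event $\mathcal E$ of probability at least $1-\delta$, depending only on the sampled indices, such that for every scheduler the final memory contents satisfy*
$$\mathbb E\big[G(x^{\rm out})\mid\mathcal E\big]\le\exp\Big(-\frac{\gamma T}{64\Lambda}\Big)G(x^0).$$

The proof is in Appendix B. We make three remarks.

- The bound on the number of updates is within a factor $O(\ell)$ of the serial one. The algorithm uses no locks, barriers or read-modify-write instructions.
- Suppose all rows and columns have norms of order one, and use the minimal weights. For nonnegative data, (2) allows $\tau$ of order $n/(\ell\|Q\|^2)$, which is the Shotgun limit up to the factor $\ell$. For signed data, $\bar\sigma=O(\sqrt n)$, so (2) allows order $\min\{\sqrt n,n/\ell\}/\|Q\|$.
- The second term of (2) controls overwrites, which the scheduler may arrange selectively. It can be the smaller term on ill-conditioned problems.

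A spectral restriction on the delay cannot be avoided for this algorithm.

**Proposition 1.** *Let $\varphi_j(s)=s^2/2$ for all $j$, and use equal weights. If $\tau\le N$ and $\gamma\tau(1+\|Q\|^2)>4\Lambda$, then for some starting point and some schedule with delay $\tau$, the mean iterate diverges exponentially.*

Strong convexity can be relaxed at the cost of occasional synchronization. The growth condition below holds, with some $\mu>0$, for the Lasso and the hinge-loss SVM dual; see [6].

**Corollary 1.** *Let the $f_i$ be only proper, closed and convex. Suppose that $F(z)-F^*\ge\frac\mu2\operatorname{dist}(z,\arg\min F)^2$ whenever $F(z)\le F(z^0)$, and normalize with this $\mu$. Define a stage from $z$ as follows: run Algorithm 1 on $F+\frac12\|\cdot-z\|^2$ from $(z,\nabla D(Qz))$, wait for all threads, and keep the new point if it decreases $F$. There is a stage length $T=O(\Lambda\log^2\Lambda)$ such that, under the conditions of Theorem 2 with $\delta=1/2$, each stage multiplies the expected error $F-F^*$ by at most $15/16$.*

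Both statements are proved in Appendix C.

### 4.3 Dense Data of Any Shape

Theorem 1 matches primal AUX-CD when $C_D=O(C_P)$, which holds for all dense data with $m\ge n$. For dense data we can remove the restriction on the shape and also accelerate.

**Theorem 3.** *Assume that the proximal maps of the $\varphi_j$ take constant time, and let $\kappa=1+\max_i\|q_i\|^2$. For every $m$, $n$ and $\varepsilon\in(0,1)$, a serial algorithm returns $x$ with $\mathbb E\,G(x)\le\varepsilon G(x^0)$ using*
$$\tilde O(mn\sqrt\kappa)\ \text{expected time}\qquad\text{and}\qquad\tilde O((m+n)\sqrt\kappa)\ \text{writes}.$$
*Here $\tilde O$ hides a factor $O(\log^2(2n\kappa)\log(2n\kappa/\varepsilon))$. The same holds with rows and columns exchanged.*

The proof is in Appendix D. For comparison, on dense data the bound for accelerated AUX-CD [11] is $O(mn\sqrt\kappa\log\frac1\varepsilon)$ for both time and writes.

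## 5 Comparison of Costs

We report no experiments. Table 1 compares the bounds on a dense $n\times n$ problem whose normalized rows and columns have norms of order one. The spectral norm of such a matrix can be of order $\sqrt n$.

**Table 1.** Worst-case bounds, omitting logarithmic factors.

| Method | Time | Writes |
|---|---|---|
| Vanilla CD | $n^3$ | $n$ |
| AUX-CD | $n^2$ | $n^2$ |
| Accelerated full gradient | $n^{5/2}$ | $n^{3/2}$ |
| Mini-batch Katyusha [1] | $n^2$ | $n^{3/2}$ |
| Algorithm 1 | $n^2$ | $n$ |

In this regime, the time of Algorithm 1 is the size of the input and its number of writes is the size of the output, up to logarithms.

## 6 Conclusions

For strongly convex problems in the family (1), auxiliary variables can be sampled and overwritten instead of maintained. The resulting method writes one word per update. It converges to the exact solution under adaptive scheduling with bounded delay, using only plain reads and writes.

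Two gaps remain. On sparse data with very different $C_P$ and $C_D$, our bound matches the slower of primal and dual AUX-CD; Theorem 3 removes this loss only for dense data and serial execution. We also do not know whether the second term of (2) is necessary.

## Appendix A: Properties of the Gap and Proof of Theorem 1

Define
$$\Gamma_j(s,h)=\varphi_j(s)+\varphi_j^*(-h)+sh,\qquad G_j(x)=\Gamma_j(x_j,(Mx)_j),$$
$$B(x)_j=b_j((Mx)_j),\qquad e(x)=B(x)-x.$$
Since $\langle x,Mx\rangle=0$, we have $G=\sum_jG_j$.

**Lemma 1.** *The following inequalities hold.*

1. $\Gamma_j(s,h)\ge\frac12(s-b_j(h))^2$. *In particular,* $\|e(x)\|^2\le2G(x)$.
2. $\Gamma_j(b_j(h'),h)\le\frac12(h-h')^2$.
3. $\Gamma_j(s,h)\le2\Gamma_j(s,h')+(h-h')^2$.
4. $\frac12\|x-x^*\|^2\le G(x)$ *and* $G(B(x))\le\frac12\sigma^4\|x-x^*\|^2$.
5. $G(z,\nabla D(Qz))\le(1+\|Q\|^2)(F(z)-F^*)$.

*Proof.* (1) The function $\Gamma_j(\cdot,h)$ is 1-strongly convex, with minimum zero at $b_j(h)$.

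(2) and (3) The function $\Gamma_j(s,\cdot)$ has the 1-Lipschitz derivative $s-b_j(\cdot)$. Therefore
$$\Gamma_j(s,h)\le\Gamma_j(s,h')+(s-b_j(h'))(h-h')+\tfrac12(h-h')^2.$$
Taking $s=b_j(h')$ gives part 2. Young's inequality and part 1 give part 3.

(4) The gap is 1-strongly convex, with minimum zero at $x^*$. By part 2, $G(B(x))\le\frac12\|Me(x)\|^2$. Since $B(x^*)=x^*$ and $B$ is $\|Q\|$-Lipschitz, $\|e(x)\|\le\sigma\|x-x^*\|$.

(5) At $x=(z,\nabla D(Qz))$, the terms $G_j$ belonging to rows vanish. Let $w$ be the $z$-part of $e(x)$. For $\eta\in[0,1]$, strong convexity and smoothness give
$$F(z+\eta w)\le F(z)-\eta G(x)-\tfrac12\eta\big(1-\eta-\eta\|Q\|^2\big)\|w\|^2.$$
Take $\eta=1/(1+\|Q\|^2)$. ∎

**Proof of Theorem 1.** Let $e=e(x)$ and $x^+=x+\eta_je_j\mathbf 1_j$. Strong convexity gives
$$\varphi(x^+)\le\varphi(x)+\eta_j\big[\varphi_j(x_j+e_j)-\varphi_j(x_j)\big]-\tfrac12\eta_j(1-\eta_j)e_j^2.$$
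The function $\varphi^*$ is 1-smooth, its gradient at $-Mx$ is $x+e$, and $M^\top=-M$. Hence
$$\varphi^*(-Mx^+)\le\varphi^*(-Mx)+\eta_je_j(Mx+Me)_j+\tfrac12\eta_j^2\|M\mathbf 1_j\|^2e_j^2.$$
Also, $\varphi_j(x_j+e_j)-\varphi_j(x_j)+e_j(Mx)_j=-G_j(x)$. Adding the two inequalities and using $\eta_j(1+\|M\mathbf 1_j\|^2)\le1$ yields
$$G(x^+)\le G(x)-\eta_jG_j(x)+\eta_je_j(Me)_j.$$
Now average over $j$. The product $p_j\eta_j=\gamma/\Lambda$ does not depend on $j$, and $\sum_je_j(Me)_j=0$. Thus $\mathbb E\,G(x^+)\le(1-\gamma/\Lambda)G(x)$. A lost write leaves $x$ unchanged, which gives the factor $1-\theta$. ∎

## Appendix B: Proof of Theorem 2

We divide the execution into blocks and compare each block with a state that was fixed before its indices were drawn. The cancellation of Appendix A applies at that state. The remaining terms are bounded in a way that holds for every schedule.

Throughout, $c\le1/100$. The constants in $O(\cdot)$ are absolute and do not depend on $c$. Let $j_t$ be the index of update $t$, and put
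$$H=2\ell\tau,\qquad \alpha=\gamma H/\Lambda,\qquad K=I+|M|.$$
The matrix $K$ is symmetric and nonnegative, with $\|K\|\le\bar\sigma$ and $\|K\mathbf 1_j\|^2\le\kappa_j$. Condition (2) gives
$$\alpha\sigma\bar\sigma\le2c,\qquad Hp_j\le2c/\sigma,\qquad\sigma\le c\Lambda.\tag{3}$$

Since $H\le\Lambda\le T$, we can split the updates into consecutive blocks $I_0,\dots,I_{J-1}$ with lengths in $[H,2H]$. Then $J\ge T/(2H)$. Blocks outside this range are empty. Let $\mathcal F_b$ be the history before the first draw of block $b$, and let it be trivial for $b<0$.

### B.1 The event $\mathcal E$

We first construct a positive vector $v$ such that
$$Kv\le4\bar\sigma v,\qquad K_{ji}v_i/\kappa_i\le4v_j\quad\text{for all }i,j.\tag{4}$$
For $w\ge0$, define $\Phi(w)_j=(Kw)_j/\bar\sigma+\max_iK_{ji}w_i/\kappa_i$. Since $\sum_{j,i}K_{ji}^2w_i^2/\kappa_i^2\le\|w\|^2$, we have $\|\Phi(w)\|\le2\|w\|$. The map $\Phi$ is continuous, subadditive and positively homogeneous. For any $w>0$, the series $v=\sum_{a\ge0}4^{-a}\Phi^a(w)$ therefore converges and satisfies $\Phi(v)\le4v$. This proves (4).

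Call a block $I$ *good* if, for every $j$, the index $j$ occurs fewer than $\ell$ times in $I$ and
$$\sum_{s\in I}K_{jj_s}\eta_{j_s}v_{j_s}\le32c\,v_j.\tag{5}$$

For a fixed $j$, the first condition fails with probability at most $(2Hp_j)^\ell\le e^{-\ell}$. For the second, the variables $K_{jj_s}v_{j_s}/(4\kappa_{j_s}v_j)$ are independent and lie in $[0,1]$. Their sum $S$ has mean at most $2H\bar\sigma/\Lambda\le4\ell$. Hence $\mathbb E\,e^S\le e^{7\ell}$ and $\Pr(S>8\ell)\le e^{-\ell}$. The inequality $S\le8\ell$ is exactly (5).

A block therefore fails to be good with probability at most $2Ne^{-\ell}\le\delta/(\Lambda^2T)$. Let $\mathcal E$ be the event that all blocks are good, so that $\Pr(\mathcal E)\ge1-\delta$.

**From now on we condition on $\mathcal E$.** We use three properties of the conditioned law.

- The blocks remain independent, and blocks $b,b+1,\dots$ are independent of $\mathcal F_b$.
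- The law of a block has density at most 2 with respect to its original law. Up to a constant, the expectation of a nonnegative function of at most three blocks can therefore be bounded as if the indices were independent.
- The law of a block is within total variation distance $\Lambda^{-2}$ of its original law.

We also use the Schur test [7]: if $C$ is a nonnegative matrix, and positive vectors $w,w'$ satisfy $Cw'\le aw$ and $C^\top w\le aw'$, then $\|C\|\le a$. Apply it with the entries $\sqrt{\eta_{j_t}}\,v_{j_t}$. By (5), any two blocks $I,I'$ satisfy
$$\Big\|\big(\sqrt{\eta_{j_t}}\,K_{j_tj_s}\sqrt{\eta_{j_s}}\big)_{t\in I,\,s\in I'}\Big\|\le32c.\tag{6}$$

### B.2 Overwrites and reference states

List the updates with a given index $j$ in order. Cut the list wherever two consecutive update numbers differ by at least $\tau$, and call the pieces *clusters*. All updates of a cluster finish before the next cluster on $j$ begins.

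Consider a cluster whose first update is $t\in I_b$. If it had $2\ell-1$ members, the first $2\ell-1$ would have numbers below $t+H$ and would lie in $I_b\cup I_{b+1}$. This contradicts goodness. So the cluster has at most $2\ell-2$ members, lies in $I_b\cup I_{b+1}$, and finishes before block $b+2$ begins.

Let $Y^b_j$ be the value left in memory by the last cluster on $j$ that starts before block $b$, or $x^0_j$ if there is none. Then:

- $Y^b=x^0$ for $b\le0$, and $Y^J=x^{\rm out}$;
- $Y^b$ is $\mathcal F_{b+1}$-measurable.

Put $Z^b=Y^{b+1}-Y^b$ and $e^b=e(Y^{b-2})$. In particular, $e^b$ is $\mathcal F_{b-1}$-measurable.

Update $t$ reads a value $\hat x_t$ of its own coordinate, computes $\hat h_t$, and writes $\hat x_t+\Delta_t$, where
$$\Delta_t=\eta_{j_t}\big(b_{j_t}(\hat h_t)-\hat x_t\big).$$
Call the update that wrote $\hat x_t$, if there is one, the *parent* of $t$. Following parents expresses any value written in a cluster as the value before the cluster plus a sum of distinct increments $\Delta_s$ from the cluster. For the final value of the cluster, we call the updates in this sum *surviving*. Every cluster has at least one surviving update.

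For $t\in I_b$, let $W_t=(I_{b-3}\cup\dots\cup I_{b+1})\setminus\{t\}$ and define
$$\xi_t=\sum_{s\in W_t}K_{j_tj_s}|\Delta_s|.$$
Let $a\in\{b-3,b-2\}$. All clusters starting before block $a$ have finished when update $t$ begins. By following parents, any value of a coordinate $i$ read by $t$ equals $Y^a_i$ plus distinct increments of updates with index $i$. These updates lie in blocks numbered at least $a$. They wrote before $t$ did, so they belong to $W_t$. Consequently,
$$|\hat x_t-Y^a_{j_t}|+|\hat h_t-(MY^a)_{j_t}|\le\xi_t.\tag{7}$$
Since $b_{j_t}$ is 1-Lipschitz, the case $a=b-2$ gives
$$|\Delta_t-\eta_{j_t}e^b_{j_t}|\le\eta_{j_t}\xi_t.\tag{8}$$

Set
$$\lambda=1+\alpha/16,\qquad g_b=\mathbb E\,G(Y^b),\qquad\mathcal G=\sum_{b=0}^{J-1}\lambda^bg_{b-1}.$$
For a nonnegative sequence $A_b$, write $[\![A_b]\!]=\sum_{b=0}^{J-1}\lambda^b\,\mathbb EA_b$. If the sequence vanishes outside $\{0,\dots,J-1\}$, a bounded shift of its index increases this sum by at most a constant factor. All sums below are finite, because there are finitely many executions and every written value lies in the domain of its $\varphi_j$.

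By Lemma 1(1) and $g_{-2}=g_{-1}$,
$$[\![\|e^b\|^2]\!]=O(\mathcal G).\tag{9}$$

### B.3 Bounding the read errors

Let $\Xi_b=\sum_{t\in I_b}\eta_{j_t}\xi_t^2$.

**Lemma 2.** $[\![\Xi_b]\!]=O(c^2\alpha\sigma^{-2}\mathcal G)$.

*Proof.* For $t\in I_b$ and a nonempty block $I_a$ with $b-3\le a\le b+1$, put
$$\zeta_{t,a}=\sum_{s\in I_a\setminus\{t\}}K_{j_tj_s}\eta_{j_s}|e^a_{j_s}|.$$
By (8),
$$\xi_t\le\sum_a\zeta_{t,a}+\sum_{s\in W_t}K_{j_tj_s}\eta_{j_s}\xi_s.$$
With (6), this gives, for every execution,
$$\Xi_b\le O(1)\sum_a\sum_{t\in I_b}\eta_{j_t}\zeta_{t,a}^2+O(c^2)\sum_a\Xi_a.\tag{10}$$

The vector $e^a$ is $\mathcal F_{a-1}$-measurable and $a-1\le b$, so it is independent of blocks $a$ and $b$. For independent indices, given $e^a$ and $j_t=j$, the second moment of $\zeta_{t,a}$ is at most
$$2\alpha\sum_iK_{ji}^2\eta_i(e^a_i)^2+4\alpha^2(K|e^a|)_j^2.$$
Multiply by $p_j\eta_j=\gamma/\Lambda$, and sum over $j$ and $t$. Using $\eta_i\|K\mathbf 1_i\|^2\le\gamma\le c$ and (3), we obtain
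$$\mathbb E\sum_{t\in I_b}\eta_{j_t}\zeta_{t,a}^2\le O(\alpha)\,(\alpha\gamma+\alpha^2\bar\sigma^2)\,\mathbb E\|e^a\|^2=O(c^2\alpha\sigma^{-2})\,\mathbb E\|e^a\|^2.$$
Take weighted sums in (10) and use (9). For small $c$, the last term of (10) is absorbed by the left side. ∎

### B.4 Bounding the displacement of a block

**Lemma 3.** *We have*
$$[\![\|MZ^b\|^2]\!]=O(c\alpha\mathcal G)\qquad\text{and}\qquad\sum_{b=0}^{J-1}\lambda^b\,\big|\mathbb E\langle Me^b,Z^b\rangle\big|=O(c\alpha\mathcal G).$$

*Proof.* Let $n^b_j$ count the updates in $I_b$ with index $j$ whose cluster has more than one member. Define
$$U^b=\sum_{t\in I_b}\eta_{j_t}e^b_{j_t}\mathbf 1_{j_t},\qquad R^b=\sum_{t\in I_b}\eta_{j_t}\xi_t\mathbf 1_{j_t},\qquad X^b_j=\eta_j|e^b_j|\,n^b_j.$$
The vector $Z^b$ is the sum of $\Delta_t\mathbf 1_{j_t}$ over the surviving updates of clusters starting in block $b$. These updates lie in $I_b\cup I_{b+1}$. They include all singleton clusters of $I_b$ and none of those of $I_{b+1}$. By (8), entrywise,
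$$|Z^b-U^b|\le R^b+R^{b+1}+X^b+X^{b+1}.\tag{11}$$

*The term $U^b$.* For independent indices, given $e^b$,
$$\mathbb E\|MU^b\|^2\le(4\alpha^2\sigma^2+2\alpha\gamma)\|e^b\|^2=O(c\alpha)\|e^b\|^2.$$
Under the same law, $\langle Me^b,U^b\rangle$ has mean zero by skew-symmetry. Conditioning on $\mathcal E$ changes each probability $\Pr(j_t=j)$ by at most $\Lambda^{-2}$. The resulting mean therefore has absolute value at most
$$2H\gamma\Lambda^{-2}\sigma\|e^b\|^2\le2c\alpha\|e^b\|^2.$$

*The term $R^b$.* Each index occurs fewer than $\ell$ times in a block, so $\|R^b\|^2\le\ell\gamma\,\Xi_b\le\Xi_b$. For $a\in\{b,b+1\}$,
$$\langle|Me^b|,R^a\rangle\le\frac c{\sigma^2}\sum_{t\in I_a}\eta_{j_t}(Me^b)_{j_t}^2+\frac{\sigma^2}c\,\Xi_a.$$
The first term has expectation $O(c\alpha)\,\mathbb E\|e^b\|^2$. Lemma 2 bounds the weighted sum of the second by $O(c\alpha\mathcal G)$.

*The term $X^b$.* Let $\nu$ be the number of occurrences of $j$ in blocks $b-1$, $b$ and $b+1$. Then $n^b_j\le(n^b_j)^2\le2\nu(\nu-1)$. Given $\mathcal F_{b-1}$, the last quantity has expectation $O(H^2p_j^2)$. Since $\eta_jHp_j=\alpha$, (3) gives
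$$\mathbb E\big[\|X^b\|^2\mid\mathcal F_{b-1}\big]=O(\alpha^2)\|e^b\|^2,\qquad\mathbb E\big[X^b_j\mid\mathcal F_{b-1}\big]=O(c\alpha/\sigma)\,|e^b_j|.$$
For a nonempty block $a\in\{b,b+1\}$, both $e^b$ and $e^a$ are $\mathcal F_{a-1}$-measurable. Hence
$$\mathbb E\langle|Me^b|,X^a\rangle=O(c\alpha)\,\mathbb E\big(\|e^b\|^2+\|e^a\|^2\big).$$

For the first claim, use $\|MZ^b\|\le\|MU^b\|+\sigma\|Z^b-U^b\|$ and $\alpha\sigma^2\le2c$. Both claims then follow from these estimates, (9), (11) and Lemma 2. ∎

### B.5 Progress in the gap

Write $\Gamma^b_j(s)=\Gamma_j(s,(MY^{b-2})_j)$. Expand $\varphi^*$ around $-MY^{b-2}$, using smoothness for an upper bound at $-MY^{b+1}$ and convexity for a lower bound at $-MY^b$. The gradient at the expansion point is $Y^{b-2}+e^b$. By skew-symmetry,
$$G(Y^{b+1})-G(Y^b)\le\sum_j\big[\Gamma^b_j(Y^{b+1}_j)-\Gamma^b_j(Y^b_j)\big]+\langle Me^b,Z^b\rangle+\tfrac12\|M(Z^{b-2}+Z^{b-1}+Z^b)\|^2.\tag{12}$$

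Let $t$ be a surviving update in a cluster on $j$ that starts in block $b$. Since $t\in I_b\cup I_{b+1}$, inequality (7) applies to it with the state $Y^{b-2}$. Convexity and Lemma 1(2) give
$$\Gamma^b_j(\hat x_t+\Delta_t)\le(1-\eta_j)\Gamma^b_j(\hat x_t)+\tfrac12\eta_j\xi_t^2.$$
These updates form a chain from $Y^b_j$ to $Y^{b+1}_j$. Since $\Gamma^b_j\ge0$, the sum over $j$ in (12) is at most $-V_b+\frac12(\Xi_b+\Xi_{b+1})$, where
$$V_b=\sum_{j:\ \text{a cluster on }j\text{ starts in }I_b}\eta_j\Gamma^b_j(Y^b_j)\ \ge0.$$
By Lemmas 2 and 3, there are numbers $\epsilon_b\ge0$ such that
$$g_{b+1}\le g_b-\mathbb EV_b+\epsilon_b,\qquad[\![\epsilon_b]\!]=O(c\alpha\mathcal G).\tag{13}$$

It remains to bound $V_b$ from below. Suppose that $j$ is drawn in block $b$. There are two cases.

- If a cluster on $j$ starts in block $b-1$, then $V_{b-1}$ contains the term $\eta_j\Gamma^{b-1}_j(Y^{b-1}_j)$.
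- Otherwise, a cluster on $j$ starts in block $b$ and $Y^b_j=Y^{b-1}_j$. Then $V_b$ contains the term $\eta_j\Gamma^b_j(Y^{b-1}_j)$.

In both cases, Lemma 1(3) compares this term with $G_j(Y^{b-1})$. Summing over the distinct indices drawn in the block gives
$$V_{b-1}+V_b\ge\frac12\sum_{j\text{ drawn in }I_b}\eta_jG_j(Y^{b-1})-O\big(\|MZ^{b-3}\|^2+\|MZ^{b-2}\|^2\big).$$

The state $Y^{b-1}$ is independent of block $b$. By (3), the probability that $j$ is drawn in this block is at least
$$1-(1-p_j)^H-\Lambda^{-2}\ge Hp_j/2.$$
The first term on the right therefore has expectation at least $\alpha g_{b-1}/4$. Since $[\![V_{b-1}+V_b]\!]\le3[\![V_b]\!]$, Lemma 3 yields
$$[\![V_b]\!]\ge\big(\tfrac1{12}-O(c)\big)\alpha\mathcal G.\tag{14}$$

Finally, (13) implies $g_b\le g_{b-1}+\epsilon_{b-1}$, where $\epsilon_{-1}=0$. Using (13) and (14),
$$\begin{aligned}\lambda^Jg_J-g_0&=\sum_{b=0}^{J-1}\lambda^{b+1}(g_{b+1}-g_b)+\frac\alpha{16}\sum_{b=0}^{J-1}\lambda^bg_b\\&\le\Big(-\frac1{12}+\frac1{16}+O(c)\Big)\alpha\mathcal G.\end{aligned}$$
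For a sufficiently small absolute constant $c$, this is nonpositive. Since $\ln\lambda\ge\alpha/32$ and $J\ge T/(2H)$, we conclude that $g_J\le\exp(-\gamma T/(64\Lambda))\,g_0$. ∎

## Appendix C: Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Schedule rounds in which $\tau$ updates all read and then all write. Here $e(x)=-(I+M)x$, and updates with the same index write the same value. Each round therefore multiplies the mean iterate by $I-a(I+M)$, where
$$a=\eta\big(1-(1-1/N)^\tau\big)\ge\frac{\gamma\tau}{2\Lambda}$$
and $\eta$ is the common step size. The squared spectral radius of this matrix is $1-2a+a^2(1+\|Q\|^2)$, which exceeds 1 under the stated condition. ∎

**Proof of Corollary 1.** Let $\tilde F=F+\frac12\|\cdot-z\|^2$. Evaluate $\tilde F$ at the midpoint between $z$ and its nearest minimizer. Convexity and quadratic growth give
$$\min\tilde F\le F(z)-\tfrac14(F(z)-F^*).$$
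By Lemma 1(5), the initial gap of the stage is at most $(1+\|Q\|^2)(F(z)-\min\tilde F)$. Also, $1+\|Q\|^2\le\Lambda$. For a suitable $T=O(\Lambda\log^2\Lambda)$, Theorem 2 therefore gives
$$\mathbb E\big[F(z^{\rm out})\mid\mathcal E\big]\le\tfrac12\big(F(z)+\min\tilde F\big)\le F(z)-\tfrac18(F(z)-F^*).$$
The event $\mathcal E$ has probability at least $1/2$, and the retained point never has a larger objective than $z$. The claim follows. ∎

## Appendix D: Proof of Theorem 3

We apply Algorithm 1 to random blocks of columns, inside a proximal-point loop. The block estimate is of the type used in [16]. The outer loop is the saddle-point form [14] of the reduction in [10].

**Lemma 4.** *If $\|q_i\|\le1$ for all $i$, the expected error $F(z)-F^*$ can be halved in expected time $O(mn\log2n)$ with $O((m+n)\log2n)$ writes.*

*Proof.* Put $s=\min(m,n)$, $\pi=s/n$ and $w=z^*-z$. Draw a uniformly random set $S$ of $s$ columns. Let $w_S$ agree with $w$ on $S$ and vanish elsewhere.

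The indicator vector of $S$ has covariance at most $\pi I$. Thus $Qw_S$ has mean $\pi Qw$ and total variance at most $\pi\|w\|^2$. Strong convexity of $f$, and smoothness and convexity of $D$, give
$$\mathbb E f(z+\tfrac12w_S)\le f(z)+\tfrac\pi2\big(f(z^*)-f(z)\big)-\tfrac\pi8\|w\|^2,$$
$$\mathbb E D(Qz+\tfrac12Qw_S)\le D(Qz)+\tfrac\pi2\big(D(Qz^*)-D(Qz)\big)+\tfrac\pi8\|w\|^2.$$
Let $F_S^*$ be the minimum of $F$ over the coordinates in $S$, with the others fixed. Adding the two inequalities gives
$$\mathbb EF_S^*-F^*\le(1-\pi/2)(F(z)-F^*).$$

The block problem has the form (1), with shifted losses and an $m\times s$ matrix $Q_S$ satisfying $\|Q_S\|_F^2\le s$. For this problem, $\Lambda\le m+3s$ and $C_P+C_D=O(ms)$. Start Algorithm 1 from $(z_S,\nabla D(Qz))$ with $\gamma=1$ and the minimal weights. By Lemma 1(5) and Theorem 1, $O(m\log2s)$ updates halve $F-F_S^*$ in expectation. One block step therefore multiplies the expected error by at most $1-\pi/4$.

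We store $Qz$ between block steps. Drawing $S$, forming the shifts and weights, and updating $Qz$ afterwards take $O(ms)$ time and $O(m)$ writes. A block step thus takes expected time $O(ms\log2s)$ and $O(m\log2s)$ writes. Finally, $O(n/s)$ block steps halve the expected error, and $mn/s=\max(m,n)$. ∎

**Proof of Theorem 3.** Given a center $\bar x$, replace $\varphi$ and $M$ by
$$\varphi'=\frac{\varphi+\frac12(\sqrt\kappa-1)\|\cdot-\bar x\|^2}{\sqrt\kappa},\qquad M'=\frac M{\sqrt\kappa}.$$
The function $\varphi'$ is separable and 1-strongly convex, so this is again a normalized problem of the form (1). Its columns have norm at most one, and $\|M'\|\le\sqrt n$.

Its solution $x'$ satisfies $(\sqrt\kappa-1)(\bar x-x')\in\partial\varphi(x')+Mx'$. The operator $\partial\varphi+M$ is 1-strongly monotone and has the zero $x^*$. Hence
$$\|x'-x^*\|\le(1-\kappa^{-1/2})\|\bar x-x^*\|.$$

Apply the best-response map $B$ of the new problem to $\bar x$, and take the $z$-part as a starting point. By Lemma 1(4), its primal error in the new problem is at most $2(1+\sqrt n)^4\|\bar x-x^*\|^2$. Apply Lemma 4 to the new problem $O(\log(2n\kappa))$ times. Then set $u$ to its best response to $z$, and call the resulting pair $x^+$.

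By strong convexity and $\|M'\|\le\sqrt n$, the quantity $\|x^+-x'\|^2$ is at most $2(1+n)$ times the remaining primal error. We can therefore ensure
$$\mathbb E\|x^+-x'\|^2\le\frac{\|\bar x-x^*\|^2}{4\kappa}.$$
Minkowski's inequality now gives
$$\big(\mathbb E\|x^+-x^*\|^2\big)^{1/2}\le\Big(1-\frac1{2\sqrt\kappa}\Big)\|\bar x-x^*\|.$$

Start from $x^0$, repeat this step $O(\sqrt\kappa\log(2n\kappa/\varepsilon))$ times, and return $B(x)$ for the last center $x$. Since $\sigma\le1+\sqrt{n\kappa}$, the two inequalities of Lemma 1(4) give $\mathbb E\,G(B(x))\le\varepsilon G(x^0)$.

A best-response pass takes $O(mn)$ time and $O(m+n)$ writes, so Lemma 4 gives the stated totals. Exchanging $(f,D^*,Q)$ with $(D^*,f,-Q^\top)$ leaves the gap unchanged and proves the last assertion. ∎
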